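\documentclass[oneside,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,enumitem,natbib}
\usepackage[top=2cm,bottom=2cm,right=2.5cm,left=2.5cm]{geometry}
\allowdisplaybreaks
\setlist[enumerate]{label=(\roman*)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\uk}{\underline{\kappa}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Sharp conditions for the differentiability of the American put boundary under time-dependent Ornstein--Uhlenbeck processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the times at which the exercise boundary of an American put on a time-dependent Ornstein--Uhlenbeck process with unit volatility is differentiable. For coefficients that are H\"older continuous with exponent above $1/4$, the boundary is differentiable at a time before maturity if and only if the drift, frozen at the current exercise level, has a Riemann--Liouville derivative of order $1/2$ at that time. We deduce that a concave modulus of continuity $\omega$ for the coefficients guarantees a locally Lipschitz boundary exactly when $\int_0^1\omega(z)z^{-3/2}\,\rmd z<\infty$, differentiability almost everywhere exactly when $\int_0^1\omega(z)^2z^{-2}\,\rmd z<\infty$, and differentiability somewhere exactly when $\omega(z)=o(\sqrt z)$. In particular, an arbitrarily small $1/2$-H\"older perturbation of any smooth model can make the boundary nowhere differentiable. We also show that the boundary can touch the zero curve of the running reward only where that curve has an upper square-root growth rate of at least $3\sqrt3/2$, and that this constant is attained.
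\end{abstract}

\section{Introduction}

The holder of an American put exercises when the asset price first falls to a curve, the Optimal Stopping Boundary (OSB). The regularity of this curve enters the usual proofs of the smooth-fit condition and of the integral equation that characterizes it \citep{Peskir2006}. In the classical time-homogeneous models the OSB is monotone, and it is smooth before maturity. With time-dependent coefficients monotonicity is lost, and the OSB may inherit irregularities from the coefficients.

\cite{Azze2022} consider an Ornstein--Uhlenbeck (OU) process with drift $\theta(t)(\alpha(t)-x)$, where the slope $\theta>0$ and the pulling level $\alpha$ are continuously differentiable. Building on \cite{DeAngelis2019}, they show that the OSB is locally Lipschitz before maturity, and so differentiable almost everywhere. They then characterize it within a class of continuous functions of bounded variation. For general diffusions, \cite{DeAngelis2024} upgrade Lipschitz continuity to continuous differentiability when the drift has H\"older continuous derivatives and the running reward does not vanish on the OSB. For the parabolic obstacle problem in dimension $n$, \cite{Torres2023} proves that flat, non-degenerate free boundaries are $C^{1,\varepsilon}$ when the right-hand side is in $W^{1,q}$, $q>n+2$. All these results ask for a full time derivative of the data. For Dini continuous data, \cite{Lindgren2013} show that the regular part of the free boundary moves by $o(\sqrt z)$ over a time span $z$, which leaves its differentiability in time undecided.

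In this paper we find how far the hypotheses of \cite{Azze2022} can be relaxed, and we construct examples showing what happens beyond that point. Let $b$ be the OSB and $H(t)$ the rate at which the holder loses by waiting at $(t,b(t))$. For coefficients with H\"older exponent above $1/4$, we prove that, locally where $H>0$,
\begin{align}\label{eq:intro}
b(t)=\frac1{\sqrt{2\pi}}\int_t^{t_1}\frac{\log H(w)}{\sqrt{w-t}}\,\rmd w+\text{a $C^1$ function}.
\end{align}
The formula breaks down at times when $H$ vanishes, and we find the sharp growth rate that such times require (Theorem~\ref{th:contact}). Together, the two results give a criterion for differentiability that holds at every time in $(0,T)$, with no non-degeneracy assumption (Theorem~\ref{th:main}). When $\theta\in C^1$, it says that $b$ is differentiable exactly where $\alpha$ has a derivative of order $1/2$. The strike, the discount rate, and the slope then play no role.

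The limits of the regularity theory follow (Theorem~\ref{th:moduli}). For instance, the modulus of continuity $\sqrt z/\log^p(1/z)$ guarantees a locally Lipschitz OSB if and only if $p>1$, differentiability almost everywhere if and only if $p>1/2$, and at least one point of differentiability if and only if $p>0$. If $\theta\in C^1$ and the pulling level is a typical Brownian path, the OSB is nowhere differentiable (Corollary~\ref{co:BM}).

A gain of half a time derivative on the H\"older scale is known in related free-boundary problems. The closest results are those of \cite{Engelstein2017}, on flat domains whose parabolic Poisson kernel has a H\"older continuous logarithm, and \cite{Chen2021}, on the inverse first-passage problem. Both use the hodograph transform. H\"older estimates cannot separate the three thresholds above, all of which lie at the exponent $1/2$, and they do not decide differentiability at a given time. For this we need the exact leading term in \eqref{eq:intro}.

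Section~\ref{sec:formulation} reduces the problem to one for a Brownian motion. In Section~\ref{sec:regularities} we derive a singular integral equation for the OSB and isolate its principal part. Section~\ref{sec:main} contains the contact constant and the differentiability criterion, Section~\ref{sec:examples} the sharp moduli and the examples, and Section~\ref{sec:conclusions} some final comments.

\section{Formulation of the problem}\label{sec:formulation}

Let $\theta,\alpha:[0,T]\to\R$ be continuous with $\theta>0$, and let $\lambda\geq0$ and $A\in\R$. For a standard Brownian motion $W$ and $\mu(t,x):=\theta(t)(\alpha(t)-x)$, consider
\begin{align*}
\rmd X_t=\mu(t,X_t)\,\rmd t+\rmd W_t,\qquad V(t,x):=\sup_{\tau\leq T-t}\E_{t,x}\big[e^{-\lambda\tau}(A-X_{t+\tau})^+\big].
\end{align*}
The OSB is $b(t):=\sup\{x:V(t,x)=(A-x)^+\}$, $t<T$. We work on $(0,T)$; the time $0$ becomes interior if the coefficients are extended by constants to the left. Put
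\begin{align*}
\gamma(t):=\frac{\theta(t)\alpha(t)+\lambda A}{\lambda+\theta(t)},\qquad H(t):=(\lambda+\theta(t))(\gamma(t)-b(t)).
\end{align*}
Below the strike, the rate of loss from waiting is
\begin{align}\label{eq:loss}
\lambda(A-x)+\mu(t,x)=(\lambda+\theta(t))(\gamma(t)-x),
\end{align}
so $\gamma$ is the zero curve of the running reward. We call $t$ a \emph{contact time} if $b(t)=\gamma(t)$.

We use the classical reduction of an OU process to a Brownian motion, which \cite{Carr2020} also apply to this option. Let $f(t):=\exp\{-\int_0^t\theta\}$, $\rho(t):=\int_0^tf^{-2}$, and $R:=\rho(T)$, and let $m$ be any primitive of $\theta\alpha/f$. In the variables $r=\rho(t)$ and $y=x/f(t)-m(t)$, the process is a Brownian motion and $e^{-\lambda t}(A-x)$ becomes
\begin{align*}
\ell(r,y):=a(r)-c(r)y,\qquad a(\rho(t))=e^{-\lambda t}(A-f(t)m(t)),\qquad c(\rho(t))=e^{-\lambda t}f(t)\in(0,1].
\end{align*}
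Both $a$ and $c$ are $C^1$, and $F:=\partial_r\ell=\kappa(r)(y-g(r))$, where $\kappa=-c'$ and $g=-a'/\kappa$ satisfy
\begin{align}\label{eq:kg}
\kappa(\rho(t))=(\lambda+\theta(t))e^{-\lambda t}f(t)^3,\qquad g(\rho(t))=\gamma(t)/f(t)-m(t).
\end{align}
Thus $\uk:=\min\kappa>0$, and $\kappa$ and $g$ are $s$-H\"older whenever $\theta$ and $\alpha$ are.

Let $B$ be a standard Brownian motion. The discounted value $e^{-\lambda t}V(t,x)$ equals $v(r,y):=\sup_{\tau\leq R-r}\E[\ell^+(r+\tau,y+B_\tau)]$. By the It\^o formula, $u:=v-\ell$ satisfies
\begin{align}\label{eq:u}
u(r,y)=\sup_{\tau\leq R-r}\E\bigg[\int_0^\tau F(r+z,y+B_z)\,\rmd z+\ell^-(r+\tau,y+B_\tau)\bigg],
\end{align}
where $\ell^-:=\max\{-\ell,0\}$. We write $\beta$ for the OSB in the new variables and $h:=\kappa(g-\beta)$. Then
\begin{align}\label{eq:back}
b(t)=f(t)\big(m(t)+\beta(\rho(t))\big),\qquad h(\rho(t))=e^{-\lambda t}f(t)^2H(t).
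\end{align}

By Brownian scaling, $v(r,y)=\sup_{\tau\leq1}\E[\ell^+(r+(R-r)\tau,y+\sqrt{R-r}\,B_\tau)]$. Hence $v$ is continuous and, for each $R'<R$,
\begin{align}\label{eq:Lip}
|u(r,y)-u(r',y)|\leq C(1+|y|)|r-r'|,\qquad r,r'\in[0,R'].
\end{align}
Here and below, $C$ is a positive constant that may change from line to line.

We take the following facts from the general theory (\citealp[Sections 2 and 7.1]{Peskir2006}; \citealp[Appendix D]{Karatzas1998}). The process $v(r+z,y+B_z)$ is a supermartingale. Its compensator is continuous and does not grow while $(r+z,y+B_z)$ is in $\cC:=\{v>\ell^+\}$. The exit time $\tau^*(r,y)$ from $\cC$ is optimal. On $\cC$, the function $v$ is smooth and $\partial_rv+\frac12\partial_{yy}v=0$. We also note that, for $\tau\leq R$ and $n=1,2$, the H\"older and Burkholder--Davis--Gundy (BDG) inequalities give
\begin{align}\label{eq:BDG}
\E\Big[\tau^n\sup_{z\leq\tau}|B_z|\Big]\leq C\,\E[\tau^{n+1/2}]\leq C\,\E[\tau^n].
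\end{align}

For a bounded measurable $\varphi$ that vanishes near $+\infty$, define
\begin{align*}
J\varphi(t):=\frac1{\sqrt{2\pi}}\int_0^\infty\frac{\varphi(t+z)}{z^{1/2}}\,\rmd z,\qquad D\varphi(t):=\frac1{\sqrt{2\pi}}\int_0^\infty\frac{\varphi(t)-\varphi(t+z)}{z^{3/2}}\,\rmd z,
\end{align*}
the latter when it converges absolutely. If $\varphi$ is smooth on an open set, so is $J\varphi$. The regularity of $J\varphi$ near a point therefore depends only on $\varphi$ near that point, a fact we call \emph{locality}. A \emph{cutoff at $t$} is a smooth function $\chi$ with small compact support that equals one near $t$. A continuous $\varphi$ has a \emph{half derivative} at $t\in(0,T)$ if $J(\chi\varphi)$ is differentiable at $t$. By locality, this is the same as the differentiability at $t$ of the Riemann--Liouville integral $t'\mapsto\int_{t'}^T\varphi(w)(w-t')^{-1/2}\,\rmd w$.

Finally, a \emph{modulus} is a continuous, non-decreasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(z)>0$ for $z>0$. We write $\varphi\in C^\omega$ if $|\varphi(t)-\varphi(t')|\leq C\omega(|t-t'|)$. The three conditions of interest are
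\begin{align*}
\text{(M1)}\ \int_0^1\frac{\omega(z)}{z^{3/2}}\,\rmd z<\infty,\qquad
\text{(M2)}\ \int_0^1\frac{\omega(z)^2}{z^{2}}\,\rmd z<\infty,\qquad
\text{(M3)}\ \lim_{z\downarrow0}\frac{\omega(z)}{\sqrt z}=0.
\end{align*}
They say, respectively, that the sequence $2^{n/2}\omega(2^{-n})$ is summable, is square-summable, and tends to zero. So each condition implies the next.

\section{Regularities of the boundary and the value function}\label{sec:regularities}

We begin with the properties that require only continuous coefficients. The comparison of time and space increments through $\E[\tau]$ follows \cite{DeAngelis2019}. Formula \eqref{eq:premium} is the early-exercise premium representation, which we obtain by a local-time argument in the manner of \cite{Jacka1993}.

\begin{proposition}[Continuity of the boundary and value formula]\label{pr:basic}\ \\
The function $\beta$ is bounded and continuous on $[0,R)$, and $\beta\leq g$. For $r<R$, $u(r,y)=0$ if and only if $y\leq\beta(r)$, and
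\begin{align}\label{eq:premium}
u(r,y)=\E[\ell^-(R,y+B_{R-r})]+\int_r^R\E\big[F(q,y+B_{q-r})\Ind(y+B_{q-r}>\beta(q))\big]\,\rmd q.
\end{align}
Moreover, $y\mapsto u(r,y)$ is continuously differentiable.
\end{proposition}

\begin{proof}
For $r<R$ we have $v>0$, so $v=\ell^+$ if and only if $u=0$. By \eqref{eq:u}, $u$ is non-negative and non-decreasing in $y$, which gives the shape of the stopping set. If $y>g(r)$, a small deterministic $\tau$ in \eqref{eq:u} shows that $u(r,y)>0$. Hence $\beta\leq g$. If $y\leq\min(a/c)-1$, then $\ell^-(r+\tau,y+B_\tau)\leq(B_\tau-1)^+\leq B_\tau^2$. If also $y\leq\min g$, then \eqref{eq:BDG} bounds the expectation in \eqref{eq:u} by $(C-\uk(\min g-y))\E[\tau]$, with $C$ independent of $r$ and $y$. So $\beta$ is bounded below.

Fix $R'<R$ and put $\delta:=(R-R')/2$. Let $r,r'\in[0,R']$, let $y$ range over a bounded set, and set $\tau:=\tau^*(r,y)\wedge\delta$. Then
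\begin{align*}
u(r,y)=\E\bigg[\int_0^\tau F(r+z,y+B_z)\,\rmd z+\Ind(\tau=\delta)\,u(r+\delta,y+B_\delta)\bigg].
\end{align*}
With the same $\tau$ and another starting point $(r',y')$, this relation holds with ``$\geq$'', by the supermartingale property and $u\geq0$. Note that $\E[(1+|B_\delta|)\Ind(\tau=\delta)]\leq\E[2\tau/\delta+B_\tau^2]\leq C\,\E[\tau]$. For $y'\geq y$, the monotonicity of $u$ and \eqref{eq:Lip} now give
\begin{align}\label{eq:shift}
u(r',y')-u(r,y)\geq\E\bigg[\int_0^\tau\big(F(r'+z,y'+B_z)-F(r+z,y+B_z)\big)\,\rmd z\bigg]-C|r'-r|\,\E[\tau].
\end{align}
Let $\omega_0(z)\geq z$ be a common modulus of continuity of $\kappa$ and $\kappa g$. By \eqref{eq:BDG}, the right-hand side is at least $\big(\uk(y'-y)-C\omega_0(|r'-r|)\big)\E[\tau]$. Choosing $y'$ so that this vanishes and letting $y\downarrow\beta(r)$, we get $\beta(r')\leq\beta(r)+C\omega_0(|r'-r|)$. By symmetry, $\beta$ is continuous.

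Next, $Z_z:=u(r+z,y+B_z)$ is a non-negative continuous semimartingale with drift $-\rmd\Pi_z-F\,\rmd z$, where $\Pi$ is the compensator of $v(r+z,y+B_z)$. By the Tanaka formula, $\int\Ind(Z=0)\,\rmd Z$ is non-decreasing. As $\rmd\Pi$ is carried by $\{Z=0\}$, it follows that $\rmd\Pi_z\leq|F|\,\rmd z$. The drift vanishes on the open set of times with $y+B_z<\beta(r+z)$, because $Z=0$ there. It equals $-F\,\rmd z$ when $y+B_z>\beta(r+z)$. The remaining times form a Lebesgue null set almost surely. Taking expectations gives \eqref{eq:premium}.

Let $p(z,d):=(2\pi z)^{-1/2}e^{-d^2/(2z)}$ and $y_R:=a(R)/c(R)$. Since $F(q,\beta(q))=-h(q)$, differentiating \eqref{eq:premium} yields
\begin{align}
\partial_yu(r,y)={}&c(R)\,\mathbb P(y+B_{R-r}>y_R)\nonumber\\
&+\int_r^R\big(\kappa(q)\,\mathbb P(y+B_{q-r}>\beta(q))-h(q)\,p(q-r,\beta(q)-y)\big)\,\rmd q.\label{eq:delta}
\end{align}
The integrand is bounded by $C(q-r)^{-1/2}$. This justifies the differentiation and shows continuity in $y$.
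\end{proof}

For the next three propositions we assume that $\kappa$ and $g$ are $s$-H\"older with $0<s<1/2$. We write $\cO:=\{r\in(0,R):h(r)>0\}$, which is an open set. On $\cO$, the boundary moves more slowly than a Brownian motion. Off $\cO$, it has no derivative.

\begin{proposition}[A first H\"older estimate]\label{pr:first}\ \\
The function $\beta$ is locally $1/(2-s)$-H\"older on $\cO$. It is not differentiable at any point of $(0,R)\setminus\cO$.
\end{proposition}

\begin{proof}
Keep the notation of \eqref{eq:shift}, with $0<r<R'$ and $d:=y-\beta(r)\in(0,1]$. Taking $r'=r$ and $y'\downarrow y$ gives
\begin{align}\label{eq:Etau}
\uk\,\E[\tau]\leq\partial_yu(r,y).
\end{align}
With $\tau$ held fixed, $\E[\int_0^\tau F(r'+z,y+B_z)\,\rmd z]=\E[\ell(r'+\tau,y+B_\tau)]-\ell(r',y)$ is differentiable in $r'$. Since $F$ is affine in $y$, its derivative at $r$ is $\E[F(r+\tau,y+B_\tau)-F(r,y+B_\tau)]$. Taking $y'=y$ in \eqref{eq:shift} and letting $r'\to r$ from both sides, we obtain
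\begin{align*}
|\partial_ru(r,y)|\leq C\,\E[\tau^s(1+|B_\tau|)]+C\,\E[\tau]\leq C(\E[\tau])^s,
\end{align*}
by the Cauchy--Schwarz and Jensen inequalities. The heat equation for $v$ reads $\partial_{yy}u=2h(r)-2\kappa(r)d-2\partial_ru$, so $\partial_{yy}u$ is bounded. As $\partial_yu(r,\beta(r))=0$ by Proposition~\ref{pr:basic}, \eqref{eq:Etau} gives $\E[\tau]\leq Cd$. Therefore
\begin{align}\label{eq:expansion}
|\partial_ru(r,y)|\leq Cd^s,\qquad|\partial_{yy}u(r,y)-2h(r)|\leq Cd^s.
\end{align}

On a compact interval $I\subset\cO$, \eqref{eq:expansion} shows that $u\geq d^2/C$ for small $d$. Take a subinterval of small length $\eta$, and suppose that $\beta$ has oscillation $\Delta>0$ and maximum $y$ on it. Let $r_1$ be a point where $\beta$ is minimal, and $r_2$ a nearest point to $r_1$ where $\beta$ is maximal. Integrating $\partial_ru(\cdot,y)$ between them gives
\begin{align*}
\Delta^2/C\leq u(r_1,y)=u(r_1,y)-u(r_2,y)\leq C\eta\Delta^s.
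\end{align*}
Hence $\Delta\leq C\eta^{1/(2-s)}$.

Now let $h(r)=0$. Then \eqref{eq:Etau} and \eqref{eq:expansion} give $\E[\tau]\leq Cd^{1+s}$. If $\beta$ were differentiable at $r$, there would be $L>0$ with $\beta(r+z)\leq\beta(r)+Lz$ for all $z\in[0,\delta]$. The first time $d+B_z$ meets the line $Lz$ has density $(d/z)\,p(z,d-Lz)$. It would follow that $\E[\tau]\geq\delta\int_\delta^\infty(d/z)\,p(z,d-Lz)\,\rmd z\geq d/C$, a contradiction as $d\downarrow0$.
\end{proof}

Since $1/(2-s)>1/2$, the jump relation for double-layer heat potentials is available on $\cO$.

\begin{proposition}[A singular equation for the boundary]\label{pr:equation}\ \\
For every $r\in\cO$,
\begin{align}\label{eq:singular}
h(r)+\int_r^R\Big(h(q)\frac{\beta(q)-\beta(r)}{q-r}-\kappa(q)\Big)p\big(q-r,\beta(q)-\beta(r)\big)\,\rmd q=c(R)\,p\big(R-r,y_R-\beta(r)\big).
\end{align}
\end{proposition}

\begin{proof}
Put $P(z,d):=(d/z)\,p(z,d)$ and $d_z:=\beta(r+z)-\beta(r)$. At $y=\beta(r)-\varepsilon$, with $\varepsilon>0$, we have $\partial_{yy}u=0$. We may differentiate \eqref{eq:delta} there, because $\beta(q)-y$ stays away from zero for $q$ near $r$. This gives
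\begin{align*}
\int_0^{R-r}\big(h(r+z)P(z,d_z+\varepsilon)-\kappa(r+z)p(z,d_z+\varepsilon)\big)\,\rmd z=c(R)\,p(R-r,y_R-y).
\end{align*}
Let $\varepsilon\downarrow0$. The difference $P(z,d_z+\varepsilon)-P(z,\varepsilon)$ tends to $P(z,d_z)$. It is dominated by $C|d_z|z^{-3/2}$, which is integrable by Proposition~\ref{pr:first}. Moreover, $P(\cdot,\varepsilon)$ is the density of the hitting time of $\varepsilon$ by $B$, so $\int_0^{R-r}h(r+z)P(z,\varepsilon)\,\rmd z\to h(r)$. The term with $\kappa$ converges by dominated convergence.
\end{proof}

The most singular part of the integral in \eqref{eq:singular} is $-h\,D\beta$. We isolate it by freezing coefficients, an elementary form of the paralinearization of \cite{Bony1981}. The remainder is twice as regular as the data.

\begin{proposition}[Principal part of the equation]\label{pr:linear}\ \\
The function $\beta$ is locally $(s+1/2)$-H\"older on $\cO$. If $\chi\in C_c^\infty(\cO)$ equals one on $[r_-,r_+]$, then $D(\chi\beta)-\log h$ is locally $2s$-H\"older on $(r_-,r_+)$.
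\end{proposition}

\begin{proof}
Suppose that $\beta$ is locally $(\nu+1/2)$-H\"older on $\cO$ for some $\nu\in(0,s]$. By Proposition~\ref{pr:first}, this holds with $\nu=s/(4-2s)$. Then $h$ and $\kappa$ are $\nu$-H\"older on $[r_-,r_+]$. We claim that $D(\chi\beta)-\log h$ is locally $2\nu$-H\"older on $(r_-,r_+)$.

Take $r_0$ and $r_1=r_0+\eta$ in a compact subset of $(r_-,r_+)$, with $\eta>0$ small, and define
\begin{align*}
k(q,z,d):=\frac d{z^{3/2}}\Big(h(q)e^{-d^2/(2z)}-h(r_0)\Big)-\frac1{z^{1/2}}\Big(\kappa(q)e^{-d^2/(2z)}-\kappa(r_0)\Big).
\end{align*}
For $r\in(r_-,r_+)$, equation \eqref{eq:singular} can be written as
\begin{align}\label{eq:frozen}
h(r)-h(r_0)D(\chi\beta)(r)+\frac1{\sqrt{2\pi}}\int_r^{r_+}k\big(q,q-r,\beta(q)-\beta(r)\big)\,\rmd q=Q(r,\beta(r)).
\end{align}
Here $Q$ collects the right-hand side of \eqref{eq:singular}, the term $\kappa(r_0)\sqrt{2(r_+-r)/\pi}$, and the integrals over $q>r_+$ in \eqref{eq:singular} and in $h(r_0)D(\chi\beta)$. It is locally Lipschitz on $\{r<r_+\}\times\R$, uniformly in $r_0$. So the right-hand side of \eqref{eq:frozen} changes by $O(\eta^{\nu+1/2})=O(\eta^{2\nu})$ between $r_0$ and $r_1$.

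We show the same for the integral. Note that $|e^{-d^2/(2z)}-1|\leq Cz^{2\nu}$ whenever $|d|\leq Cz^{\nu+1/2}$. For $r\in\{r_0,r_1\}$ and $r<q\leq r_0+2\eta$, the integrand is therefore at most $C\eta^\nu(q-r)^{\nu-1}$ in absolute value. This range contributes $O(\eta^{2\nu})$.

For $\zeta:=q-r_0\geq2\eta$, consider the segment joining the points $(z,d)=(q-r_i,\beta(q)-\beta(r_i))$, $i=0,1$. On it, $\zeta/2\leq z\leq\zeta$ and $|d|\leq C\zeta^{\nu+1/2}$, and both brackets in $k$ are $O(\zeta^\nu)$. Hence
\begin{align*}
|\partial_dk|&\leq C\big(\zeta^{\nu-3/2}+d^2\zeta^{-5/2}+|d|\zeta^{-3/2}\big)\leq C\zeta^{\nu-3/2},\\
|\partial_zk|&\leq C\big(|d|\zeta^{\nu-5/2}+|d|^3\zeta^{-7/2}+\zeta^{\nu-3/2}+d^2\zeta^{-5/2}\big)\leq C\zeta^{2\nu-2}.
\end{align*}
Since $\nu<1/2$, the contributions of this range at $r_0$ and $r_1$ differ by at most
\begin{align*}
C\int_{2\eta}^\infty\big(\eta^{\nu+1/2}\zeta^{\nu-3/2}+\eta\,\zeta^{2\nu-2}\big)\,\rmd\zeta\leq C\eta^{2\nu}.
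\end{align*}
Subtracting \eqref{eq:frozen} at the two points proves the claim:
\begin{align*}
D(\chi\beta)(r_1)-D(\chi\beta)(r_0)=\frac{h(r_1)-h(r_0)}{h(r_0)}+O(\eta^{2\nu})=\log h(r_1)-\log h(r_0)+O(\eta^{2\nu}).
\end{align*}

As $\log h$ is locally $s$-H\"older, $D(\chi\beta)$ is locally $\min\{s,2\nu\}$-H\"older on $(r_-,r_+)$. By Lemma~\ref{lm:uniform}(i)--(ii) below and locality, $\chi\beta=JD(\chi\beta)$ is locally $(\min\{s,2\nu\}+1/2)$-H\"older there. The interval was arbitrary, so $\nu$ can be replaced by $\min\{s,2\nu\}$. After finitely many steps $\nu=s$, and the claim for this value completes the proof.
\end{proof}

The section ends with two lemmas about $J$, which do not involve the stopping problem. Their content is classical. Item (iv) of the first goes back to the theory of smooth functions in \cite{Zygmund1959}, and the test \eqref{eq:test} is the device of \cite{Freud1962}. We use the kernels
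\begin{align*}
k_\pm(q):=(q\mp1)_+^{-1/2}-q_+^{-1/2}\mp\tfrac12q_+^{-3/2},
\end{align*}
where $q_+^{-\nu}:=q^{-\nu}\Ind(q>0)$. They vanish for $q<-1$ and are $O(q^{-5/2})$ at $+\infty$.

\begin{lemma}[Uniform estimates for $J$]\label{lm:uniform}\ \\
Let $\varphi\in C^\omega$ have compact support.
\begin{enumerate}
\item If $\omega(z)=z^\nu$ with $0<\nu<1/2$, then $J\varphi$ is locally $(\nu+1/2)$-H\"older.
\item Under (M1), $J\varphi\in C^1$ and $JD\varphi=\varphi$.
\item Under (M2), $J\varphi$ has a weak derivative in $L^2$.
\item Under (M3), $J\varphi(t+z)+J\varphi(t-z)-2J\varphi(t)=o(z)$ as $z\downarrow0$, for every $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (i) is the theorem of \cite{Hardy1928} on fractional integrals of H\"older functions.

Fubini's theorem gives $2JJ\varphi(t)=\int_t^\infty\varphi$. For smooth $\varphi$, integration by parts gives $D\varphi=-2J(\varphi')=-2(J\varphi)'$, and so $JD\varphi=\varphi$. Under (M1), the mollifications $\varphi_n$ of $\varphi$ satisfy $D\varphi_n\to D\varphi$ uniformly, which proves (ii).

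Under (M2), $\int|\xi||\widehat\varphi(\xi)|^2\,\rmd\xi=C\iint|\varphi(t+z)-\varphi(t)|^2z^{-2}\,\rmd t\,\rmd z<\infty$. The map $\varphi\mapsto(J\varphi)'$ is a Fourier multiplier of absolute value $\sqrt{|\xi|/2}$, which proves (iii).

The kernel $k_++k_-$ is integrable with zero integral. So the second difference in (iv) equals
\begin{align*}
\frac z{\sqrt{2\pi}}\int_\R\frac{\varphi(t+zq)-\varphi(t)}{\sqrt z}\,(k_++k_-)(q)\,\rmd q.
\end{align*}
Under (M3) the quotient tends to zero and is bounded by $C\sqrt{|q|}$, so dominated convergence applies.
\end{proof}

\begin{lemma}[Pointwise estimates for $J$]\label{lm:pointwise}\ \\
Let $\varphi:\R\to\R$ be continuous, with at most polynomial growth.
\begin{enumerate}
\item If $\varphi(w)-\varphi(t)=O(|w-t|^\nu)$ as $w\to t$ for some $\nu>1/2$, then $\varphi$ has a half derivative at $t$.
\item If $\varphi$ has a half derivative at $t$, then $\int_t^{t+z}(\varphi(w)-\varphi(t))\,\rmd w=o(z^{3/2})$ as $z\downarrow0$.
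\item If $\varphi$ has a half derivative at $t$, $\psi$ is a Schwartz function whose Fourier transform vanishes near the origin, and $|t_j-t|\leq2^{-j}$, then
\begin{align}\label{eq:test}
\lim_{j\to\infty}2^{3j/2}\int_\R\varphi(w)\,\psi\big(2^j(w-t_j)\big)\,\rmd w=0.
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
After a translation and multiplication by a cutoff, we may assume that $t=0$ and that $\varphi$ has compact support. Let $\varphi_0$ be bounded, vanish near $+\infty$, and satisfy $|\varphi_0(w)|\leq C|w|^\nu$ with $1/2<\nu\leq1$. For $z>0$, a change of variables gives
\begin{align}\label{eq:taylor}
\sqrt{2\pi}\,\big(J\varphi_0(\pm z)-J\varphi_0(0)\big)\mp\frac z2\int_0^\infty\frac{\varphi_0(w)}{w^{3/2}}\,\rmd w=\sqrt z\int_\R\varphi_0(zq)k_\pm(q)\,\rmd q.
\end{align}
Since $|q|^\nu k_\pm(q)$ is integrable, the right-hand side is $O(z^{\nu+1/2})$. Taking $\varphi_0=\varphi-\varphi(0)\chi$ proves (i).

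For (ii), write $J\varphi=\varphi_1+\varphi_0$, with $\varphi_1\in C_c^\infty$ and $\varphi_0(w)=o(|w|)$. By dominated convergence, the right-hand side of \eqref{eq:taylor} is $o(z^{3/2})$. As $J\varphi_1$ is smooth, $\int_z^\infty\varphi=2JJ\varphi(z)$ is an affine function of $z$ plus $o(z^{3/2})$. The slope must be $-\varphi(0)$.

For (iii), the adjoint $J^*$ is the Fourier multiplier $(2i\xi)^{-1/2}$. Hence $\psi=J^*\Psi$ for a Schwartz function $\Psi$ whose moments all vanish. The expression in \eqref{eq:test} equals $2^j\int J\varphi(t_j+2^{-j}z)\Psi(z)\,\rmd z$. We may subtract from the bounded function $J\varphi$ its tangent line at $0$, and dominated convergence then gives the limit.
\end{proof}

\section{The contact constant and the differentiability criterion}\label{sec:main}

Proposition~\ref{pr:linear} says nothing about contact times. We now show that they require $\gamma$ to rise like a square root, at a rate of at least $K:=3\sqrt3/2$. The relevant quantity is the averaged growth rate
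\begin{align*}
\Gamma(t):=\limsup_{z\downarrow0}\frac3{2z^{3/2}}\int_t^{t+z}\frac{\lambda+\theta(w)}{\lambda+\theta(t)}\big(\gamma(w)-\gamma(t)\big)\,\rmd w\ \leq\ \limsup_{z\downarrow0}\frac{\gamma(t+z)-\gamma(t)}{\sqrt z}.
\end{align*}
The value of $K$ comes from the sharp inequality $\E[|B_\tau|^3]\leq3\sqrt3\,\E[\tau^{3/2}]$ of \cite{Davis1976}. We verify the one-sided form that we need, using square-root boundaries as in \cite{Shepp1967}.

\begin{theorem}[Sharp constant for contact]\label{th:contact}\ \\
Let $t\in(0,T)$.
\begin{enumerate}
\item If $\theta$ and $\alpha$ are continuous and $b(t)=\gamma(t)$, then $\Gamma(t)\geq K$.
\item For all positive $\theta\in C^1$, $\lambda\geq0$, and $A\in\R$, there is a $1/2$-H\"older $\alpha$ such that $b(t)=\gamma(t)$ and $\gamma(t+z)-\gamma(t)=K\sqrt z+O(z)$ as $z\downarrow0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $r:=\rho(t)$.

(i) Suppose that $\Gamma(t)<K'<K$. We first find a bounded stopping time $\tau$ with
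\begin{align}\label{eq:goodtau}
\E\bigg[\int_0^\tau B_z\,\rmd z\bigg]>\frac23K'\,\E[\tau^{3/2}].
\end{align}
Let $\sigma:=\inf\{z\geq1:B_z\leq\sqrt{3z}\}$, which is finite almost surely. On $\{B_1>\sqrt3\}$, the martingale $B_z^3-3zB_z$ is positive at time $1$ and zero at time $\sigma$. If $\E[\sigma^{3/2}]$ were finite, the BDG inequality would make this martingale uniformly integrable up to $\sigma$, a contradiction. So $\E[\sigma^{3/2}]=\infty$. Let $\tau=\sigma\wedge n$ with $n\geq1$. Then $B_\tau\geq\sqrt{3\tau}$ on $\{B_1>\sqrt3\}$, and $\tau=1$ otherwise. Therefore
\begin{align*}
\E\bigg[\int_0^\tau B_z\,\rmd z\bigg]=\frac13\E[B_\tau^3]\geq\frac23K\,\E[\tau^{3/2}]-C,
\end{align*}
with $C$ independent of $n$, and \eqref{eq:goodtau} holds for large $n$.

Let $G(z):=\int_r^{r+z}\kappa(q)(g(q)-g(r))\,\rmd q$. For $z=\rho(t')-r$ and $t'\downarrow t$, \eqref{eq:kg} gives
\begin{align*}
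G(z)&=e^{-\lambda t}\int_t^{t'}(\lambda+\theta(w))(\gamma(w)-\gamma(t))\,\rmd w+O\big((t'-t)^2\big),\\
\kappa(r)z^{3/2}&\sim e^{-\lambda t}(\lambda+\theta(t))(t'-t)^{3/2}.
\end{align*}
Hence $G(z)\leq\frac23K'\kappa(r)z^{3/2}$ for small $z$. Insert in \eqref{eq:u} the time $\tau$, rescaled by a small factor $\varepsilon$ through Brownian scaling. This gives
\begin{align*}
u(r,g(r))\geq\varepsilon^{3/2}\,\E\bigg[\int_0^\tau\kappa(r+\varepsilon z)B_z\,\rmd z-\frac23K'\kappa(r)\tau^{3/2}\bigg],
\end{align*}
which is positive for small $\varepsilon$ by \eqref{eq:goodtau}. Thus $\beta(r)<g(r)$, that is, $b(t)<\gamma(t)$.

(ii) Consider $\Phi(z,y):=\frac16\big((y-\sqrt{3z})^+\big)^2(y+2\sqrt{3z})$. This function is non-negative and $C^1$, with $\partial_{yy}\Phi=y\Ind(y>\sqrt{3z})$ locally bounded. It satisfies
\begin{align*}
\partial_z\Phi+\tfrac12\partial_{yy}\Phi=(K\sqrt z-y)\Ind(y>\sqrt{3z})\leq K\sqrt z-y.
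\end{align*}
Since $\Phi(0,0)=0$, the It\^o formula gives, for every bounded stopping time,
\begin{align}\label{eq:davis}
\E\bigg[\int_0^\tau(B_z-K\sqrt z)\,\rmd z\bigg]\leq0.
\end{align}

The functions $f$, $\rho$, $c$, and $\kappa$ depend only on $\theta$ and $\lambda$, and $\kappa$ is Lipschitz. For $M>0$, set $g(r+z):=K\sqrt{z^+}+Mz$. Choose a primitive $a$ of $-\kappa g$ with $a\geq c$ on $[0,R]$. These data come from the model with $m(w):=(A-e^{\lambda w}a(\rho(w)))/f(w)$ and $\alpha:=fm'/\theta$. By \eqref{eq:kg}, $\gamma=f\,(m+g\circ\rho)$. So $\gamma$ and $\alpha$ are $1/2$-H\"older, and $\gamma$ has the stated expansion because $f\sqrt{\rho'}=1$.

For $z\geq0$ we have $\ell^-(r+z,y)\leq(y-1)^+\leq y^4$ and
\begin{align*}
F(r+z,y)\leq\kappa(r)(y-K\sqrt z)+Cz(1+|y|)-\uk Mz.
\end{align*}
By \eqref{eq:davis}, \eqref{eq:BDG}, and $\E[B_\tau^4]\leq C\,\E[\tau^2]$, the expectation in \eqref{eq:u} at $y=0$ is at most $(C-\uk M/2)\E[\tau^2]$, with $C$ independent of $M$. For large $M$ we get $u(r,0)=0$, and so $\beta(r)=0=g(r)$.
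\end{proof}

We can now prove the main result.

\begin{theorem}[Half-integral formula and differentiability criterion]\label{th:main}\ \\
Let $\theta$ and $\alpha$ be $s$-H\"older for some $s>1/4$, and let $t\in(0,T)$.
\begin{enumerate}
\item If $b(t)<\gamma(t)$ and $\chi$ is a cutoff at $t$, then $b-J(\chi\log H)$ is $C^1$ near $t$, and
\begin{align}\label{eq:pointwise}
b-\frac1{H(t)}\,J\big(\chi\,\mu(\cdot,b(t))\big)\quad\text{is differentiable at }t.
\end{align}
\item In all cases, $b$ is differentiable at $t$ if and only if $\mu(\cdot,b(t))$ has a half derivative at $t$.
\item If $\theta\in C^1$, then $\mu(\cdot,b(t))$ may be replaced by $\theta(t)\alpha(\cdot)$ in \eqref{eq:pointwise}, and $b$ is differentiable at $t$ if and only if $\alpha$ has a half derivative at $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $1/4<s<1/2$.

(i) Let $\chi_1$ be a cutoff at $\rho(t)$ supported in $\cO$. Near $\rho(t)$,
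\begin{align}\label{eq:betaformula}
\beta-J(\chi_1\log h)=J\big(D(\chi_1\beta)-\chi_1\log h\big)\in C^1.
\end{align}
This follows from Proposition~\ref{pr:linear}, Lemma~\ref{lm:uniform}(ii), and locality, because $2s>1/2$.

To return to the original clock, put $\varphi:=(\chi_1\log h)\circ\rho$. A change of variables gives
\begin{align}\label{eq:clock}
f(t')\,J(\chi_1\log h)(\rho(t'))-J\varphi(t')=\frac1{\sqrt{2\pi}}\int_{t'}^T\varphi(w)\frac{N(t',w)}{\sqrt{w-t'}}\,\rmd w,
\end{align}
where
\begin{align*}
N(t',w):=f(t')\rho'(w)\Big(\int_0^1\rho'\big(t'+\xi(w-t')\big)\,\rmd\xi\Big)^{-1/2}-1.
\end{align*}
Since $\rho'=f^{-2}$, the function $N$ is $C^1$ and vanishes on the diagonal. The kernel in \eqref{eq:clock} is thus $O((w-t')^{1/2})$, and its $t'$-derivative is $O((w-t')^{-1/2})$. So \eqref{eq:clock} is a $C^1$ function of $t'$. By \eqref{eq:back} and \eqref{eq:betaformula}, both $b-J\varphi$ and $\varphi-\chi\log H$ are $C^1$ near $t$. Lemma~\ref{lm:uniform}(ii) and locality give the first assertion.

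By \eqref{eq:loss}, $H(w)=\lambda(A-b(w))+\mu(w,b(w))$. Near $t$, the function $b$ is $(s+1/2)$-H\"older and $H$ is $s$-H\"older. Hence
\begin{align*}
\log H(w)=\log H(t)+\frac{\mu(w,b(t))-\mu(t,b(t))}{H(t)}+O(|w-t|^{2s}),
\end{align*}
and \eqref{eq:pointwise} follows from Lemma~\ref{lm:pointwise}(i).

(ii) If $b(t)<\gamma(t)$, the equivalence follows from \eqref{eq:pointwise}. If $b(t)=\gamma(t)$, we show that both conditions fail. The boundary is not differentiable at $t$, by Proposition~\ref{pr:first} and \eqref{eq:back}. On the other hand, \eqref{eq:loss} gives
\begin{align*}
\mu(w,b(t))-\mu(t,b(t))=(\lambda+\theta(w))(\gamma(w)-\gamma(t)).
\end{align*}
If this function had a half derivative at $t$, Lemma~\ref{lm:pointwise}(ii) would give $\Gamma(t)=0$, contradicting Theorem~\ref{th:contact}(i).

(iii) When $\theta\in C^1$, the difference $\mu(w,b(t))-\theta(t)\alpha(w)$ is a constant plus $O(|w-t|)$. It has a half derivative at $t$ by Lemma~\ref{lm:pointwise}(i).
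\end{proof}

\section{Sharp moduli and examples}\label{sec:examples}

Theorem~\ref{th:main} turns questions about the differentiability of the OSB into linear questions about the coefficients. In particular, one perturbation serves as a counterexample for every model with $C^1$ coefficients.

\begin{theorem}[Sharp moduli of continuity]\label{th:moduli}\ \\
Let $\omega$ be a concave modulus. If $\theta,\alpha\in C^\omega$, then, on $(0,T)$:
\begin{enumerate}
\item under (M1), $b$ is continuously differentiable;
\item under (M2), $b$ is locally absolutely continuous, with $b'\in L^2_{\mathrm{loc}}$;
\item under (M3), $b$ is differentiable on a dense set.
\end{enumerate}
Conversely, there is a $1/2$-H\"older function $S\in C^\omega$, depending only on $\omega$, with the following property. For all $T>0$, $\lambda\geq0$, $A\in\R$, $\varepsilon\neq0$, and $\theta,\alpha_0\in C^1$ with $\theta>0$, the OSB for $\alpha=\alpha_0+\varepsilon S$ satisfies, on $(0,T)$:
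\begin{enumerate}[start=4]
\item if (M1) fails, $b$ is not Lipschitz on any interval;
\item if (M2) fails, $b$ is differentiable only on a null set, and so has infinite variation on every interval;
\item if (M3) fails, $b$ is nowhere differentiable.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)--(iii) Each of the three conditions implies (M3). So the coefficients are $1/2$-H\"older and $\Gamma\equiv0$, and Theorem~\ref{th:contact}(i) excludes contact times. By Proposition~\ref{pr:linear} and \eqref{eq:back}, $b$ is locally $3/4$-H\"older. Hence $\chi\log H$ admits the modulus $\omega(z)+z^{3/4}$, which satisfies the same conditions as $\omega$. Items (i) and (ii) now follow from Theorem~\ref{th:main}(i) and Lemma~\ref{lm:uniform}.

Under (M3), the same results give $b(t+z)+b(t-z)-2b(t)=o(z)$ for every $t$. On any compact interval, $b$ minus its chord has an interior extremum. There, the two one-sided increments of this difference have the same sign, and their sum is $o(z)$. So each is $o(z)$, and $b$ is differentiable at that point.

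To construct $S$, let $\bar\omega(z):=\min\{\omega(z),\sqrt z\}$. This modulus satisfies each of (M1)--(M3) exactly when $\omega$ does. For $j\geq0$, let $\Delta_j$ be the slope of its chord over $[2^{-j-1},2^{-j}]$, and put $\Delta_{-1}:=0$. By concavity, $a_j:=2^{-j/2}(\Delta_j-\Delta_{j-1})\geq0$. Exchanging the order of summation in $\bar\omega(2^{-n})=\sum_{i\geq n}2^{-i-1}\Delta_i$ gives
\begin{align}\label{eq:convolution}
2^{n/2}\bar\omega(2^{-n})=\sum_{j\geq0}a_j2^{-|j-n|/2},\qquad n\geq0.
\end{align}
Thus $a_j\leq1$, and (M1), (M2), and (M3) are equivalent to $\sum a_j<\infty$, $\sum a_j^2<\infty$, and $a_j\to0$, respectively. Define
\begin{align*}
S(t):=\sum_{j\geq0}a_j2^{-j/2}\sin(2^jt-\pi/4),\qquad L(t):=\sum_{j\geq0}a_j2^{-j}\sin(2^jt).
\end{align*}
For $|z|\leq2^{-n}$, \eqref{eq:convolution} yields $|S(t+z)-S(t)|\leq\sum_ja_j2^{-j/2}\min\{2,2^{j-n}\}\leq2\bar\omega(2^{-n})$. As $S$ is bounded, $S\in C^{\bar\omega}$.

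The Fresnel integral $\int_0^\infty\sin(\xi(t+z)-\pi/4)z^{-1/2}\,\rmd z=\sqrt{\pi/\xi}\,\sin(\xi t)$, $\xi>0$, shows that $J(\chi S)-L/\sqrt2$ is smooth on the interior of $\{\chi=1\}$. Indeed, for the partial sums this difference is an integral against $(1-\chi(w))(w-t)_+^{-1/2}$. After one integration by parts we may pass to the limit, since the termwise primitive of $S$ converges uniformly on $\R$, and the resulting integral is smooth in $t$. Also, $J(\chi\alpha_0)\in C^1$. By Theorem~\ref{th:main}(iii), $b$ and $L$ therefore have the same points of differentiability in $(0,T)$. Moreover, if $b(t)<\gamma(t)$, then
\begin{align}\label{eq:bL}
b-\frac{\varepsilon\theta(t)}{\sqrt2\,H(t)}\,L\quad\text{is differentiable at }t.
\end{align}
Using Taylor's formula for $j\leq n$ and the trivial bound for $j>n$, we also have
\begin{align}\label{eq:quotient}
2^n\big(L(t+2^{-n})-L(t)\big)=\sum_{j\leq n}a_j\cos(2^jt)+O\Big(\sum_{j\geq0}a_j2^{-|j-n|}\Big).
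\end{align}

(vi) Suppose that $b$ is differentiable at some $t$. Then $S$ has a half derivative at $t$. Apply \eqref{eq:test} with $t_j=t$, where $\widehat\psi(\xi)=\int\psi(z)e^{-i\xi z}\,\rmd z$ is supported in $(1/2,2)$ and $\widehat\psi(1)=1$. The $j$-th term has absolute value $a_j/2$. So $a_j\to0$, and (M3) holds.

(v) By (vi), we may assume that $a_j\to0$. The error in \eqref{eq:quotient} then tends to zero, so $\sum a_j\cos(2^jt)$ converges wherever $b$ is differentiable. A lacunary trigonometric series that converges on a set of positive measure has square-summable coefficients \citep[Chapter V, Section 6]{Zygmund1959}. As $\sum a_j^2=\infty$, the claim follows.

(iv) Suppose that $b$ is Lipschitz on an open interval. It is then differentiable at some point of it, which is not a contact time by Proposition~\ref{pr:first}. By continuity, the interval contains a point $t=2\pi k2^{-i}$, with $k,i\in\mathbb N$, where $b(t)<\gamma(t)$. There $\cos(2^jt)=1$ for all $j\geq i$. As $\sum a_j=\infty$, the quotients \eqref{eq:quotient} tend to infinity. By \eqref{eq:bL}, the difference quotients of $b$ at $t$ are unbounded, a contradiction.
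\end{proof}

The phenomenon is not confined to lacunary series. In the next example the pulling level is sampled once and then treated as a deterministic coefficient, known to the holder.

\begin{corollary}[Brownian pulling level]\label{co:BM}\ \\
Almost every Brownian path $\alpha$ has the following property. For all $T>0$, $\lambda\geq0$, $A\in\R$, and positive $\theta\in C^1$, the OSB is continuous and nowhere differentiable on $(0,T)$.
\end{corollary}

\begin{proof}
Brownian paths are locally $1/3$-H\"older. By Proposition~\ref{pr:basic} and Theorem~\ref{th:main}(iii), it suffices to show, for each integer $T$, that almost surely $\alpha$ has no half derivative in $(0,T)$. Extend $\alpha$ to a two-sided Brownian motion. Let $\psi$ be the wavelet of \cite{Meyer1992}: a real Schwartz function whose Fourier transform vanishes near the origin, and for which the functions $2^{j/2}\psi(2^j\cdot-k)$, $j,k\in\mathbb Z$, are orthonormal. The variables
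\begin{align*}
Z_{j,k}:=\int_\R2^{j/2}\psi(2^jw-k)\,\rmd\alpha(w)=-2^{3j/2}\int_\R\alpha(w)\psi'(2^jw-k)\,\rmd w
\end{align*}
are independent standard normals. If $\alpha$ has a half derivative at $t$, then \eqref{eq:test} gives $|Z_{j,\lfloor2^jt\rfloor}|\leq1/2$ for all $j$ larger than some $j_0$. The integer $\lfloor2^nt\rfloor$ determines $\lfloor2^jt\rfloor$ for all $j\leq n$, and $\mathbb P(|Z_{j,k}|\leq1/2)\leq(2\pi)^{-1/2}$. So, for fixed $j_0$ and any $n>j_0$, the probability that such a $t\in(0,T)$ exists is at most $(2^nT+1)(2\pi)^{-(n-j_0)/2}$. This tends to zero, because $\sqrt{2\pi}>2$.
\end{proof}

\begin{remark}[Time-dependent volatility]\ \\
Items (i)--(iii) of Theorem~\ref{th:moduli} also hold with a positive volatility $\sigma\in C^\omega$. Take $\rho(t)=\int_0^t\sigma^2f^{-2}$. This divides $\kappa\circ\rho$ in \eqref{eq:kg} by $\sigma^2$, so $\kappa,g\in C^\omega$. Under (M3), the function $G$ in the proof of Theorem~\ref{th:contact} is $o(z^{3/2})$, which gives $\cO=(0,R)$. Lemma~\ref{lm:uniform} applied to \eqref{eq:betaformula} yields the three conclusions for $\beta$, and they pass to $b=f\,(m+\beta\circ\rho)$.
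\end{remark}

\section{Concluding remarks}\label{sec:conclusions}

The $C^1$ hypothesis in the Lipschitz theorem of \cite{Azze2022} can be relaxed to (M1), and to no weaker condition on a concave modulus of continuity. Differentiability almost everywhere survives further, exactly up to (M2). Beyond that point the OSB is still continuous, and the smooth-fit condition and the value formula still hold by Proposition~\ref{pr:basic}. However, the OSB can have infinite variation on every interval. A characterization within a class of functions of bounded variation therefore cannot cover all $1/2$-H\"older coefficients.

The exponent $1/2$ and the critical constant in Theorem~\ref{th:contact} play roles similar to those of the exponent $1/2$ and the constant $4$ for the Loewner equation \citep{Lind2005}. The restriction $s>1/4$ in Theorem~\ref{th:main} has a different origin: it ensures that quadratic errors, of order $2s$, have a half derivative. We do not know whether the criterion remains true for $s\leq1/4$.

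\end{document}
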